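# A Recentered Variable Metric Proximal Point Algorithm: Superlinear Convergence with a Fixed Inner Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable metric proximal point algorithms, such as QNing, run a Quasi-Newton method on the Moreau envelope of the objective and estimate each gradient by solving a sub-problem. Their known superlinear guarantees require increasingly accurate sub-problem solutions. We show that a fixed budget per sub-problem is enough, provided that each iterate is moved to the point where the computed gradient is exact. The inner solver may be any linearly convergent method, deterministic or randomized, or a single proximal gradient step. For strongly convex objectives, the resulting scheme is globally linearly convergent, and it is superlinearly convergent as soon as the proximal mapping is differentiable at the solution. On nondegenerate $\ell_1$-regularized problems, we obtain a global rate $(C\Psi/k)^k$, where $\Psi$ depends on the sparsity of the solution and not on the dimension. Without recentering, one-pass QNing with BFGS can converge only linearly on a nondegenerate Lasso problem in two variables.

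## 1 Introduction

Many estimation problems take the composite form
$$\min_{x\in\mathbb R^d}\ \{f(x)\triangleq f_0(x)+\psi(x)\},\tag{1}$$
where $f_0$ is convex with an $L$-Lipschitz gradient, and $\psi$ is a closed proper convex function with an inexpensive proximal operator. We assume throughout that $f$ is $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$. The main example is regularized empirical risk minimization, where $f_0=\frac1n\sum_{i=1}^nf_i$ and incremental methods such as SVRG [21] apply.

The QNing algorithm of Lin, Mairal and Harchaoui [1] adds curvature information to any such method $\mathcal M$. It takes Quasi-Newton steps on the Moreau envelope of $f$, and uses $\mathcal M$ to approximate the gradient of the envelope. A constant number of iterations of $\mathcal M$ is spent on each gradient, and the proven rate is linear. Sections 4.2 and 6.1 of [1] describe this as a trade-off: superlinear convergence would call for ever more accurate sub-problem solutions, whose cost would cancel the gain.

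This paper asks whether the trade-off is real. *Can a variable metric proximal point algorithm converge superlinearly with a fixed smoothing parameter, a generic inner solver and a fixed budget per sub-problem?*

The answer is yes. A rough solution of a sub-problem gives an inexact gradient of the envelope at the requested point, but it also gives the *exact* gradient at another point, which can be computed. We move the iterate there. If the sub-problem uses half the smoothing parameter of the envelope, this displacement has a nonpositive inner product with the new gradient. We show that such displacements do not harm a Quasi-Newton method, even if they are adversarial and never become small relative to that gradient.

The resulting algorithm has the following properties.

1. Each sub-problem needs a constant number of iterations of $\mathcal M$, of the same order as in [1].
2. Convergence is superlinear whenever the proximal mapping of $f$ is differentiable at the single point $x^*$. We assume neither a Dennis–Moré condition nor continuity of a Hessian.
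3. The rate is explicit and global. Consider an $\ell_1$-regularized problem whose smooth part has a Lipschitz Hessian, with a strictly complementary solution that has $m$ nonzero entries. For smoothing parameter $\kappa$, $q=1+\kappa/\mu$ and initial gap $\Delta$, the outputs $z_k$ satisfy
$$f(z_k)-f^*\le\min\Big\{\Big(1-\frac1{2q}\Big)^k,\ \Big(\frac{C\Psi}{k}\Big)^k\Big\}\Delta,\qquad \Psi=\tilde O(m+q).\tag{2}$$
Here $C$ is an absolute constant and $\tilde O$ hides logarithmic factors. The algorithm needs neither $\mu$ nor $m$.

These statements use Hoshino's update, a classical convex combination of BFGS and DFP. We also prove a local version of (2) for BFGS, which becomes global with restarts.

Section 2 reviews related work. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 shows what can go wrong without recentering, and Section 6 concludes.

## 2 Related work and preliminaries

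### 2.1 Quasi-Newton methods for smooth optimization

A Quasi-Newton method maintains an estimate $H\succ0$ of the inverse Hessian. It corrects this estimate from a displacement $s$ and the corresponding change of gradient $y$. Hoshino's rule [7] is
$$H_+=H+\frac{2ss^\top}{s^\top y}-\frac{(s+Hy)(s+Hy)^\top}{s^\top y+y^\top Hy}.\tag{3}$$
It satisfies $H_+y=s$ and has the same cost as BFGS.

The analysis of such updates by matrix potentials goes back to Byrd and Nocedal [4]. Griewank [6] used it to prove R-superlinear convergence when the gradient is strictly differentiable at the solution. Explicit local rates are due to Rodomanov and Nesterov [15] and to Jin and Mokhtari [9]. In [15], the superlinear phase of BFGS begins after $O(d\log(L/\mu))$ iterations. Jin, Jiang and Mokhtari [8] obtained global rates of the form $(C/k)^k$, with $C$ depending on the dimension. These explicit rates assume exact gradients at points chosen by the method. With gradient errors, see [22] for linear convergence to a neighborhood of the solution.

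We follow [15] in using logarithms of determinants and in measuring gradients in the current metric. Our potential is twice the S-divergence studied by Sra [17].

### 2.2 Quasi-Newton methods for composite optimization

Proximal Quasi-Newton methods [10] evaluate the proximal operator of $\psi$ in a variable metric, which generally requires an iterative solver. Wang, Fadili and Ochs [20] proved global non-asymptotic superlinear rates for regularized methods of this kind, with exact sub-problem solutions.

Methods based on the forward-backward envelope [18, 19] avoid these sub-problems and are asymptotically superlinear under second-order conditions. Zhang, Gao and Udell [23] obtained a local superlinear rate for splitting methods with a learned scaling, when the splitting map is affine near the solution. These methods are built on one fixed deterministic map, so their guarantees do not cover a generic or randomized inner solver.

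To our knowledge, (2) is the first global non-asymptotic superlinear rate for composite problems that needs only a bounded number of gradients and ordinary proximal steps per iteration and does not depend on the dimension.

### 2.3 Combining the proximal point algorithm and Quasi-Newton methods

For $\kappa>0$, the Moreau envelope of $f$ is
$$F(x)\triangleq\min_z\Big\{f(z)+\frac\kappa2\|z-x\|^2\Big\},$$
and we denote the minimizer by $p(x)$. The following facts are standard [11].

**Proposition 1 (Properties of the Moreau envelope).** *The function $F$ has minimizer $x^*$ and minimum $f^*$, and $F\le f$. Its gradient $\nabla F(x)=\kappa(x-p(x))$ is $\kappa$-Lipschitz. It is $\mu_F$-strongly convex, where $\mu_F=\kappa/q$ and $q=1+\kappa/\mu$.*

Superlinear convergence of Quasi-Newton methods on $F$ with inexact values of $p$ was established by Mifflin, Sun and Qi [13], Chen and Fukushima [5], and Burke and Qian [3]. In these results the relative error tends to zero. QNing [1] keeps the relative error fixed and has a linear rate.

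Two ingredients of our scheme are classical. An approximate proximal point is the exact proximal point of a perturbed center, as used by Rockafellar [14]. Lemaréchal and Sagastizábal [12] exploit the same inversion to form secant pairs in their reversal formula. Our stopping test is a relative error test of the type introduced by Solodov and Svaiter [16]. Our contribution is to show that, once the iterate is moved and the parameter is halved, these ingredients give superlinear convergence at a fixed tolerance.

## 3 Recentered QNing: a meta-algorithm with exact secant pairs

The method is given in Algorithm 1. It accesses $f$ only through Algorithm 2.

> **Algorithm 1: Recentered QNing**
>
> **Input:** initial point $u_0$, smoothing parameter $\kappa>0$, method $\mathcal M$.
>
> Set $(x_0,g_0,F_0,z_0)=\mathsf{Recenter}(u_0)$ and $H=I/\kappa$. For $k=0,1,\dots$, as long as $g_k\ne0$:
>
> 1. *Quasi-Newton step.* If $g_k^\top Hg_k<\frac3{4\kappa}\|g_k\|^2$, go to 2. Otherwise compute $(x',g',F',z')=\mathsf{Recenter}(x_k-Hg_k)$, and update $H$ by (3) with $s=x'-x_k$ and $y=g'-g_k$. Go to 3 if
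> $$F'\le F_k-\frac1{4\kappa}\|g_k\|^2.\tag{4}$$
> 2. *Proximal step.* Compute $(x',g',F',z')=\mathsf{Recenter}(x_k-g_k/\kappa)$, and update $H$ by (3) with $s=x'-x_k$ and $y=g'-g_k$.
> 3. Set $(x_{k+1},g_{k+1},F_{k+1},z_{k+1})=(x',g',F',z')$.
>
> **Output:** the last point $z_k$.

> **Algorithm 2: the procedure $\mathsf{Recenter}(u)$**
>
> 1. Run $\mathcal M$ with a fixed budget to obtain an approximate minimizer $w$ of
> $$\varphi(w)\triangleq f(w)+\frac\kappa4\|w-u\|^2.$$
> 2. Take one proximal gradient step on $\varphi$,
> $$z=\operatorname*{arg\,min}_{v}\Big\{\nabla f_0(w)^\top v+\frac L2\|v-w\|^2+\psi(v)+\frac\kappa4\|v-u\|^2\Big\},$$
> and set $\xi=L(w-z)-\nabla f_0(w)+\nabla f_0(z)$ and $g=\xi+\frac\kappa2(u-z)$.
> 3. Start again from 1 unless
> $$\|\xi\|\le\tfrac12\|g\|.\tag{5}$$
>
> **Output:** $x=z+g/\kappa$, the vector $g$, the value $f(z)+\frac1{2\kappa}\|g\|^2$, and $z$.

### 3.1 The main algorithm

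**Outer loop.** The descent condition (4) and the initial metric come from [1]. The two kinds of step are the endpoints of the line search used there. Besides recentering and the choice of update, we make two changes. Rejected trials also update the metric, and the trial is skipped when the metric is too small along $g_k$. We write $H_k$ for the metric at the start of iteration $k$.

**Inner loop.** The sub-problem has parameter $\kappa/2$, whereas the envelope has parameter $\kappa$. The test (5) uses only computed vectors. As in [1], the outputs $z_k$ come from a proximal step on $\psi$, so they can be exactly sparse.

**Requirements on $\mathcal M$.** We assume that its iterates on a sub-problem satisfy
$$\mathbb E[\varphi(w_t)-\varphi^*]\le C_{\mathcal M}(1-\tau_{\mathcal M})^t(\varphi(w_0)-\varphi^*),\tag{6}$$
where $\varphi^*=\min\varphi$, for constants $C_{\mathcal M}\ge1$ and $\tau_{\mathcal M}\in(0,1)$. This is used only to bound the cost of meeting (5). The results on the outer loop hold for every realization of a randomized solver.

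## 4 Convergence and complexity analysis

We first study one call to Algorithm 2 and one metric update. We then analyze the outer loop, the inner loop and the total cost. We write $\|v\|_H^2=v^\top Hv$.

### 4.1 Properties of the recentered gradient

**Lemma 1 (Exact information at a better point).** *The output of $\mathsf{Recenter}(u)$ satisfies $p(x)=z$, $\nabla F(x)=g$ and $F(x)=f(z)+\frac1{2\kappa}\|g\|^2$. Moreover,*
$$g^\top(x-u)\le0,\qquad\|x-u\|\le\frac2\kappa\|g\|,\qquad F(x)\le F(u).\tag{7}$$

*Proof.* The optimality condition for $z$ gives $g\in\partial f(z)$. Since $g=\kappa(x-z)$, we have $z=p(x)$, and the first claims follow.

Next, $2\xi=g+\kappa(x-u)$. Squaring (5) gives $g^\top(x-u)\le-\frac\kappa2\|x-u\|^2$, which implies the first two inequalities in (7). The third follows from $F(u)\ge F(x)+g^\top(u-x)$. ∎

All secant pairs in Algorithm 1 are therefore exact. A step from $x_k$ has center $u=x_k-Ag_k$ with $A\succ0$. It cannot return $x_k$, because (7) would give $g_k^\top Ag_k\le0$. Hence $s\ne0$, and $\sigma\triangleq s^\top y$ satisfies
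$$0<\mu_F\|s\|^2\le\sigma\le\kappa\|s\|^2,\qquad\|y\|^2\le\kappa\sigma.\tag{8}$$

### 4.2 Properties of the metric update

For a metric $H\succ0$ and a secant pair $(s,y)$, define
$$b=\frac{s^\top H^{-1}s}\sigma,\qquad h=\frac{y^\top Hy}\sigma,\qquad\chi=\frac{(1+b)(1+h)}4 .$$
The Cauchy–Schwarz inequality gives $bh\ge1$. It follows that
$$\chi\ge\frac{(1+b)^2}{4b}\ge1,\qquad b+h-2\le4(\chi-1),\qquad\sqrt b+\sqrt h\le2\sqrt\chi,\qquad\sqrt{bh}\le\chi.\tag{9}$$
Since $\|Hy-s\|_{H^{-1}}^2=(b+h-2)\sigma$, the number $\chi$ measures how poorly $H$ predicts the pair.

Fix any symmetric matrix $G$ with $\mu_FI\preceq G\preceq\kappa I$. It is used only in the analysis. With $t_1,\dots,t_d$ the eigenvalues of $G^{1/2}HG^{1/2}$, set
$$\Phi(H)=\sum_{i=1}^d\log\frac{(1+t_i)^2}{4t_i},\qquad\theta=\frac{\|y-Gs\|_{G^{-1}}}{\sqrt\sigma}.$$
Each term of $\Phi$ is nonnegative, so
$$\tfrac14e^{-\Phi(H)}G^{-1}\preceq H\preceq4e^{\Phi(H)}G^{-1}.\tag{10}$$
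By (8) we have $\theta^2\le2q-2$, and thus
$$(1+\theta)^2\le4q.\tag{11}$$

**Lemma 2 (A poor prediction decreases the potential).** *The update (3) satisfies $0\prec H_+\preceq8\chi H$ and*
$$\Phi(H_+)\le\Phi(H)-\log\chi+8\log(1+\theta).$$

*Proof.* Replace $(s,y,H)$ by $(G^{1/2}s/\sqrt\sigma,\ G^{-1/2}y/\sqrt\sigma,\ G^{1/2}HG^{1/2})$. This commutes with the update, so we may assume $G=I$, $\sigma=1$ and $\theta=\|y-s\|$. We use the identity
$$\frac{\det(M+vv^\top-ww^\top)}{\det M}=(1+v^\top M^{-1}v)(1-w^\top M^{-1}w)+(v^\top M^{-1}w)^2,\tag{12}$$
with $v=\sqrt2\,s$ and $w=(s+Hy)/\sqrt{1+h}$.

Taking $M=H$ gives $\det H_+/\det H=(1+b)/(1+h)>0$. As $H_+$ has at most one nonpositive eigenvalue, it is positive definite. Also $H_+\preceq H+2ss^\top\preceq(1+2b)H\preceq8\chi H$.

Now let $N=(I+H)^{-1}$ and $\bar N=I-N$, so that $NH=\bar N$ and $HNH=H-\bar N$. Put
$$\alpha=s^\top Ns,\qquad\bar\alpha=y^\top\bar Ny,\qquad\beta=s^\top Ny,\qquad\bar\beta=s^\top\bar Ny=1-\beta.$$
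Taking $M=I+H$ in (12) gives $\det(I+H_+)/\det(I+H)=Z/(1+h)$, where
$$Z=(1+2\alpha)(1-\alpha-2\bar\beta+\bar\alpha)+2(\alpha+\bar\beta)^2=\alpha+\bar\alpha+2\alpha\bar\alpha+\beta^2+\bar\beta^2 .$$
The two determinant ratios yield $e^{\Phi(H_+)-\Phi(H)}=Z^2/(4\chi)$.

By Cauchy–Schwarz, $\beta^2\le\alpha(\|y\|^2-\bar\alpha)$ and $\bar\beta^2\le\bar\alpha(\|s\|^2-\alpha)$. Therefore
$$Z\le\alpha(1+\|y\|^2)+\bar\alpha(1+\|s\|^2).$$
Write $s=c-e$ and $y=c+e$. Then $\|e\|=\theta/2$ and $\|c\|^2=1+\theta^2/4$, so $\|c\|+\|e\|\le1+\theta$. This bounds $\|s\|$ and $\|y\|$. It also bounds $\sqrt{\alpha+\bar\alpha}$, which is the norm of
$$(N^{1/2}c,\ \bar N^{1/2}c)+(-N^{1/2}e,\ \bar N^{1/2}e).$$
Hence $Z\le2(1+\theta)^4$, which proves the claim. ∎

### 4.3 Convergence analysis of the outer loop

Let $\Delta$ be any upper bound on $F(x_0)-f^*$. By (7), one may take $F(u_0)-f^*$ or $f(u_0)-f^*$. If some $g_k$ vanishes, then $z_k=x^*$, so we disregard this case.

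**Proposition 2 (Linear convergence).** *For all $k\ge0$,*
$$f(z_k)-f^*\le F(x_k)-f^*\le\Big(1-\frac1{2q}\Big)^k\Delta.$$

*Proof.* By (7) and the smoothness of $F$, a proximal step satisfies
$$F(x')\le F(x_k-g_k/\kappa)\le F(x_k)-\frac1{2\kappa}\|g_k\|^2.\tag{13}$$
So (4) holds for every accepted point. It remains to use $\|g_k\|^2\ge2\mu_F(F(x_k)-f^*)$ and Lemma 1. ∎

In particular, $\|x_k-x^*\|\le Re^{-k/(4q)}$, where $R=\sqrt{2\Delta/\mu_F}$. We measure how well $G$ describes $\nabla F$ near the solution by
$$\omega(t)=\sup_{0<\|x-x^*\|\le t}\frac{\|\nabla F(x)-G(x-x^*)\|}{\kappa\|x-x^*\|}.$$
We always have $\omega\le1$, since both $\nabla F(x)$ and $G(x-x^*)$ lie within $\frac\kappa2\|x-x^*\|$ of $\frac\kappa2(x-x^*)$. Define
$$\delta_j=(4q)^{11}\,\omega\big((4q)^{11}Re^{-j/(4q)}\big),\qquad\Psi_k=\Phi(H_0)+\log(4q)\Big(1+\sum_{j<k}\min\{1,\delta_j\}\Big).$$
The following is our main result.

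**Proposition 3 (Global rate at a fixed tolerance).** *There is an absolute constant $C$ such that, for every choice of $G$ and all $k\ge1$,*
$$f(z_k)-f^*\le F(x_k)-f^*\le\Big(\frac{C\Psi_k}k\Big)^k\Delta .$$
*Moreover, at most $C\Psi_k$ of the first $k$ iterations use a proximal step.*

The proof needs three lemmas. In each of them, a step of iteration $k$ goes from $(x,g)=(x_k,g_k)$ to $(x',g')$. The matrix $H$ is the metric just before that step, and $\nu=\|g\|_H$.

An undisturbed Quasi-Newton step satisfies $g'=y-H^{-1}s$. The first lemma shows that the sign condition in (7) preserves the norm bound given by this identity.

**Lemma 3 (Recentered Quasi-Newton steps).** *Every Quasi-Newton step, accepted or not, satisfies*
$$\|g'\|_H^2\le4(\chi-1)\sigma,\qquad\max\Big\{\frac\nu{\sqrt\sigma},\frac{\sqrt\sigma}\nu\Big\}\le\sqrt\chi+\sqrt{\chi-1}\le2\sqrt\chi,\tag{14}$$
*and*
$$\frac{\|g\|}{4\kappa\sqrt\chi}\le\|s\|\le\frac{16\chi\|g\|}{\mu_F}.\tag{15}$$

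*Proof.* By (7), $g'^\top(s+Hg)\le0$. Substituting $g=g'-y$ gives $\|g'\|_H^2\le g'^\top(Hy-s)$. Hence $\|g'\|_H\le\|Hy-s\|_{H^{-1}}$, and (9) gives the first inequality in (14).

Substituting $g'=g+y$ instead gives
$$\nu^2+\sigma\le-g^\top s-y^\top Hg\le(\sqrt b+\sqrt h)\,\nu\sqrt\sigma\le2\sqrt\chi\,\nu\sqrt\sigma .$$
Solving this quadratic inequality for $\nu/\sqrt\sigma$ completes (14).

The step is attempted only if $\nu^2\ge\frac3{4\kappa}\|g\|^2$. Thus $\kappa\|s\|^2\ge\sigma\ge\nu^2/(4\chi)$ gives the lower bound in (15).

For the upper bound, let $\Theta=\mu_F\|s\|/\|g\|$. We may assume $\Theta\ge2$. By (7) and $\|g'\|\le\|g\|+\kappa\|s\|$,
$$\|Hg\|\le\|s\|+\tfrac2\kappa\|g'\|\le3\|s\|+\tfrac2\kappa\|g\|\le4\|s\|.$$
Therefore $\nu^2\le4\|g\|\|s\|\le4\sigma/\Theta\le16\chi\nu^2/\Theta$, that is, $\Theta\le16\chi$. ∎

Since $\omega$ controls $\nabla F$ only relative to $x^*$, a very short or very long step may give a secant pair that is unrelated to $G$. By (15), this can happen only when $\chi$ is large.

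**Lemma 4 (Quality of the secant pairs).** *Suppose that a step of iteration $k$ is either a proximal step or a Quasi-Newton step with $\chi\le(4q)^8$. Then*
$$\theta\le\delta_k,\qquad\Big|F(x')-F(x)-g^\top s-\frac\sigma2\Big|\le\frac32\delta_k\sigma.\tag{16}$$

*Proof.* Let $r=\|x-x^*\|$ and $P=(4q)^{10}$. Note that $\mu_Fr\le\|g\|\le\kappa r$. We first check that
$$r/P\le\|s\|\le Pr.$$
For a Quasi-Newton step, this follows from (15). For a proximal step, (13) and strong convexity give $\frac1{2\kappa}\|g\|^2+\frac{\mu_F}2\|s\|^2\le\|g\|\|s\|$, so that $r/(2q)\le\|s\|\le2qr$.

Consequently, for $t\in[0,1]$,
$$\|\nabla F(x+ts)-g-tGs\|\le\kappa\,\omega(2Pr)\,(2r+\|s\|)\le\delta_k\mu_F\|s\| .$$
Taking $t=1$ and using (8) gives $\theta\le\delta_k$ and $|\sigma-s^\top Gs|\le\delta_k\sigma$. Integrating along the segment gives $|F(x')-F(x)-g^\top s-\frac12s^\top Gs|\le\delta_k\sigma$. These estimates imply (16). ∎

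Let $\ell_k$ be the sum of $\log\chi$ over the one or two steps of iteration $k$, and let $\nu_k=\|g_k\|_{H_k}$.

**Lemma 5 (Progress in one iteration).** *Suppose that $\delta_k\le1/100$. If iteration $k$ uses a proximal step, then $\ell_k\ge\log(1+10^{-4})$. In all cases,*
$$\nu_{k+1}^2\le C_1\ell_ke^{3\ell_k}\nu_k^2,\tag{17}$$
*where $C_1\ge1$ is an absolute constant.*

*Proof.* Suppose first that the Quasi-Newton step is accepted. Lemma 2 and (14) give
$$\nu_{k+1}^2\le8\chi\|g'\|_H^2\le128\chi^2(\chi-1)\nu_k^2.$$
Since $\chi-1\le\chi\log\chi$, this proves (17).

Suppose now that a proximal step is made. By (13) and (16), it satisfies
$$\frac{\|g\|^2}{2\kappa}+0.485\,\sigma\le-g^\top s\le\nu\sqrt{b\sigma}.\tag{18}$$
Thus $\sqrt\sigma\le3\nu\sqrt b$, and $\|g'\|_H\le\nu+\sqrt{h\sigma}\le4\chi\nu$ by (9). Each metric update multiplies squared norms by at most $8\chi$. It follows that
$$\nu_{k+1}^2\le1024\,e^{3\ell_k}\nu_k^2.$$
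It remains to prove the lower bound on $\ell_k$, which then implies (17). There are two cases.

*The Quasi-Newton step was skipped.* Then $\nu^2<\frac3{4\kappa}\|g\|^2$. The arithmetic-geometric mean inequality in (18) gives $b\nu^2\ge0.97\|g\|^2/\kappa$. So $b\ge1.29$, and (9) shows that the proximal step has $\chi\ge1.01$.

*The Quasi-Newton step was rejected.* Assume that this step had $\chi\le1+10^{-4}$. By (14) and $b\le4\chi$, it satisfied
$$|g'^\top s|\le\|g'\|_H\sqrt{b\sigma}\le4\sqrt{\chi(\chi-1)}\,\sigma\le0.041\,\sigma,\qquad\nu^2\le1.03\,\sigma.$$
Using $-g^\top s=\sigma-g'^\top s$ and (16), we obtain
$$F(x)-F(x')\ge(1-0.041-0.515)\,\sigma\ge0.42\,\nu^2>\frac1{4\kappa}\|g\|^2 .$$
The step would then have been accepted, a contradiction. ∎

*Proof of Proposition 3.* Write $\Psi=\Psi_k$, and consider the error term $8\log(1+\theta)$ in Lemma 2 for a step of iteration $j$. By (11), it never exceeds $4\log(4q)$. If Lemma 4 applies, it is also at most $8\delta_j$. If Lemma 4 does not apply, then $\chi>(4q)^8$ and the term is at most $\frac12\log\chi$. In both cases,
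$$\Phi(H_+)\le\Phi(H)-\tfrac12\log\chi+8\log(4q)\min\{1,\delta_j\}.$$
Summing over at most two steps per iteration gives
$$\max_{j\le k}\Phi(H_j)\le16\Psi,\qquad\sum_{j<k}\ell_j\le32\Psi.\tag{19}$$

The sequence $(\delta_j)$ is nonincreasing. Let $k_0$ be the number of indices $j<k$ with $\delta_j>1/100$, so that $k_0\le100\Psi$. Lemma 5 and (19) now give the bound on the number of proximal steps.

For the rate, we may assume $k>200\Psi$, since otherwise Proposition 2 gives the claim for any $C\ge200$. Then $k-k_0\ge k/2$. Multiplying (17) over $j=k_0,\dots,k-1$ and applying the arithmetic-geometric mean inequality to the $\ell_j$, we get
$$\nu_k^2\le e^{96\Psi}\Big(\frac{64C_1\Psi}k\Big)^{k-k_0}\nu_{k_0}^2 .$$
By (10), (19) and Proposition 1,
$$F(x_k)-f^*\le2qe^{16\Psi}\nu_k^2,\qquad\nu_{k_0}^2\le8qe^{16\Psi}\Delta.$$
Since $16q^2\le e^{2\Psi}$, we conclude that
$$F(x_k)-f^*\le e^{130\Psi}\Big(\frac k\Psi\Big)^{100\Psi}\Big(\frac{64C_1\Psi}k\Big)^k\Delta .$$
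For $k/\Psi>200$, the first two factors are at most $e^k$ and $e^{3k}$. This proves the result. ∎

**Corollary 1 (Superlinear convergence).** *Suppose that $p$ is Fréchet differentiable at $x^*$. Take $G=\nabla^2F(x^*)=\kappa(I-\nabla p(x^*))$, and let $m$ be the rank of $\nabla p(x^*)$.*

*(i) We have $(f(z_k)-f^*)^{1/k}\to0$.*

*(ii) If $\omega(t)\le t/\rho$ for some $\rho>0$ and all $t>0$, then (2) holds with*
$$\Psi\triangleq\sup_k\Psi_k=O\Big(m\log q+q\log(4q)\log\Big(4q+\frac R\rho\Big)\Big).\tag{20}$$
*In this case the Quasi-Newton step is eventually always accepted, and $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.*

*Proof.* The matrix $G$ is symmetric with spectrum in $[\mu_F,\kappa]$, and $\omega(t)\to0$ as $t\to0$. Thus $\delta_j\to0$ and $\Psi_k=o(k)$, which gives (i).

The eigenvalues of $G/\kappa$ lie in $[1/q,1]$, and only $m$ of them differ from $1$. Hence $\Phi(H_0)\le m\log q$. Under (ii), $\delta_j\le(4q)^{22}(R/\rho)e^{-j/(4q)}$, and summation gives (20). Finally, (19) shows that $\ell_k\to0$ and that $\Phi(H_k)$ is bounded. The last claims follow from Lemma 5 and (10). ∎

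**Remark 1 (The differentiability assumption).** For every $f$ as in (1), this assumption holds for $f(x)-c^\top x$ for almost every $c\in\mathbb R^d$. Indeed, the minimizer $x^*(c)$ is Lipschitz in $c$, hence differentiable almost everywhere by Rademacher's theorem. The gradient of the corresponding envelope is bi-Lipschitz, with inverse $g\mapsto x^*(c+g)+g/\kappa$.

The next result is proved in Appendix A.

**Proposition 4 (The BFGS update).** *If $\sum_j\delta_j\le1/100$, then Proposition 3 remains true when (3) is replaced by the BFGS update.*

Under Corollary 1(ii), this condition holds as soon as $R\le(4q)^{-27}\rho$, and then $\Psi=O((m+1)\log(4q))$. This is a local rate of the type proved in [15], with $m$ in place of $d$.

To make it global, reset the metric to $I/\kappa$ at iterations $1,2,4,\dots$. Proposition 2 holds for any positive definite metrics, so the condition is met from iteration $k_1=O(q\log(4q+R/\rho))$ onwards. For $k\ge4k_1$, the last completed cycle starts after $k_1$ and has length at least $k/4$. Therefore, for an absolute constant $C'$,
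$$f(z_k)-f^*\le\Big(\frac{C'(m+1)\log(4q)}k\Big)^{k/4}\Delta .$$

### 4.4 Complexity analysis of the inner loop

We use the warm start of [1], in which $w_0$ is one proximal gradient step on $\varphi$ from $u$. With $w^*$ the minimizer of $\varphi$, Lemma 10 of [1] gives
$$\varphi(w_0)-\varphi^*\le\frac{L+\kappa/2}2\|u-w^*\|^2.\tag{21}$$

**Proposition 5 (A fixed budget suffices).**

*(i) If $\kappa\ge2L$, then (5) holds with $w=u$, so one proximal gradient step is enough.*

*(ii) For any $\kappa>0$, run $\mathcal M$ from $w_0$ for*
$$T_{\mathcal M}=\Big\lceil\frac1{\tau_{\mathcal M}}\log\Big(128\,C_{\mathcal M}\Big(1+\frac L\kappa\Big)^2\Big)\Big\rceil$$
*iterations. Then (5) holds if $\mathcal M$ is deterministic, and it holds with probability at least $1/2$ otherwise.*

*Proof.* The function $\frac L2\|\cdot\|^2-f_0$ is convex and $L$-smooth, so its gradient is cocoercive. This means that $\xi^\top(w-z)\ge\|\xi\|^2/L$. If $w=u$, then
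$$g^\top\xi\ge\Big(1+\frac\kappa{2L}\Big)\|\xi\|^2,$$
which proves (i).

In general, $\|\xi\|\le L\|w-z\|$, and the proximal gradient step decreases $\varphi$ by at least $\frac L2\|w-z\|^2$. Hence $\|\xi\|^2\le2L(\varphi(w)-\varphi^*)$. By (6) and (21),
$$\mathbb E\|\xi\|^2\le\frac{\kappa^2}{128}\|u-w^*\|^2.$$
Thus $\|\xi\|\le\frac\kappa8\|u-w^*\|$, either surely or, by Markov's inequality, with probability at least $1/2$.

Since $\xi\in\partial\varphi(z)$, strong convexity gives $\frac\kappa2\|z-w^*\|\le\|\xi\|$. On the preceding event,
$$\|g\|\ge\frac\kappa2\|u-z\|-\|\xi\|\ge\frac\kappa2\|u-w^*\|-2\|\xi\|\ge2\|\xi\|.\qquad∎$$

### 4.5 Global complexity

**Proposition 6 (Global complexity).** *Assume the conditions of Corollary 1(ii), and let $\Lambda=\log(\Delta/\varepsilon)\ge1$. Algorithm 1 reaches $f(z_k)-f^*\le\varepsilon$ after an expected number of iterations of $\mathcal M$ of order*
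$$T_{\mathcal M}\,\min\Big\{q\Lambda,\ \ \Psi+\frac\Lambda{\log(2+\Lambda/\Psi)}\Big\}.$$

*Proof.* Solving (2) for $k$ gives the two terms in the minimum. Each iteration calls Algorithm 2 at most twice, and each call runs $\mathcal M$ at most twice on average. ∎

The first term is the complexity obtained in [1]. In the second, the condition number no longer multiplies $\Lambda$, and the total work is $o(\log(1/\varepsilon))$.

**Example 1 (Sparse regularization).** Let $\psi=\lambda\|\cdot\|_1$, and let $f_0$ be $\mu$-strongly convex with an $M$-Lipschitz Hessian. Let $S$ be the support of $x^*$, and assume strict complementarity, so that
$$\rho\triangleq\min\Big\{\min_{i\in S}|x_i^*|,\ \ \min_{i\notin S}\frac{\lambda-|\nabla_if_0(x^*)|}{L+\kappa},\ \ \frac{2\kappa}M\Big\}>0.$$

Suppose that $t=\|x-x^*\|<\rho$. Then $\|p(x)-x^*\|\le t$, and the subgradient $\nabla F(x)-\nabla f_0(p(x))\in\partial\psi(p(x))$ is within $(L+\kappa)t$ of $-\nabla f_0(x^*)$. So $p(x)$ has the same support and signs as $x^*$. With $A=\nabla^2_{SS}f_0(x^*)$, its optimality condition gives
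$$\|(A+\kappa I)(p(x)-x^*)_S-\kappa(x-x^*)_S\|\le Mt^2/2.$$
Hence $p$ is differentiable at $x^*$, $m=|S|$ and $\omega(t)\le t/\rho$. For $t\ge\rho$, this bound follows from $\omega\le1$. This proves (2).

More precisely, if $a_1,\dots,a_m$ are the eigenvalues of $A$, then
$$\Phi(H_0)=\sum_{i=1}^m\log\Big(1+\frac{\kappa^2}{4a_i(a_i+\kappa)}\Big).$$
Coordinates outside the support contribute nothing, and eigenvalues well above $\kappa$ contribute little. When $f$ is quadratic, the same formula holds for the full Hessian and $\omega=0$. Then $\Psi=\Phi(H_0)+\log(4q)$, with no term linear in $q$.

**Example 2 (ISTA and SVRG).** With $\kappa=2L$, an outer iteration needs at most four gradients, two proximal operators and two function values. For a sum of $n\ge2$ convex $L$-smooth functions, take $\kappa=L/n$ and let $\mathcal M$ be SVRG [21]. Then $q=1+L/(n\mu)$, and each outer iteration needs $O(n\log n)$ component gradients in expectation, whatever the accuracy already reached.

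## 5 Examples without recentering

We now show that the original algorithm [1, Algorithm 1] does not satisfy Corollary 1. It computes an approximate minimizer $z$ of $f+\frac\kappa2\|\cdot-x\|^2$. It then uses $\kappa(x-z)$ as the gradient at $x$, and $f(z)+\frac\kappa2\|z-x\|^2$ as the value in (4).

### 5.1 A fixed tolerance with any secant update

Let $f(x)=\frac\kappa2x^2$ on $\mathbb R$ and $x_0\ne0$, and fix $0<\eta\le1/20$. Suppose that the solver returns $z_k=(1-a_k)x_k$, where $a_k=(1+(-1)^k\eta)/2$. The sub-problem gap is $\kappa\eta^2x_k^2/4$, which is within the tolerance $\frac\kappa{36}|z_k-x_k|^2$ of [1].

All secant updates coincide in dimension one. The ratios $\varrho_k=x_k/x_{k-1}$ satisfy
$$\varrho_1=\frac{1-\eta}2,\qquad\varrho_{k+1}=\frac{a_{k-1}-a_k}{a_{k-1}-a_k\varrho_k}.$$
By induction, $|\varrho_k|\le1/2$, the denominator lies in $[1/5,1]$, and $\eta\le|\varrho_{k+1}|\le5\eta$. Condition (4) reads $(1+\eta^2)(1-\varrho_{k+1}^2)\ge a_k^2$ and always holds. Convergence is therefore only linear, so changing the update rule alone cannot give Corollary 1.

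### 5.2 One pass of ISTA on a Lasso problem

A natural solver can produce the same effect. The proximal gradient residual usually has a nonsymmetric Jacobian, which is a known obstacle to the analysis of BFGS [19]. In the following example, BFGS ends up taking Newton steps with the *transpose* of this Jacobian.

For small $t>0$, let
$$c=\frac{t(4+t^2)}{3(2+t^2)},\qquad\lambda=3c+c^2t-\frac t9,\qquad A=\begin{pmatrix}1/3&c\\c&1/3\end{pmatrix},\qquad x^*=(4,0).$$
With superscripts denoting coordinates, consider
$$f(x)=\tfrac12(x-x^*)^\top A(x-x^*)-\lambda x^{(1)}+\lambda\|x\|_1 .$$
This is a strongly convex Lasso problem with $f^*=0$. Its solution $x^*$ is strictly complementary, and $L=1/2$ is a valid Lipschitz constant.

**Proposition 7 (One-pass QNing can be only linearly convergent).** *Run QNing on $f$ from $x_0=(1-ct,\ t/3)$, with $\kappa=L$ and full-memory BFGS. Solve each sub-problem by one proximal gradient step from its center, with step size $1/(L+\kappa)$. For all sufficiently small $t>0$, every unit step is accepted, and*
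$$\lim_k\|x_k-x^*\|^{2/k}=\limsup_k\,(f(z_k)-f^*)^{1/k}=3c^2>0 .$$

*Proof.* The step size is $1$, so $z(x)$ is the soft-thresholding of $x-\nabla f_0(x)$ at level $\lambda$. Write $r(x)=x-z(x)$ and $r_k=r(x_k)$. After rescaling by $\kappa$, unit steps read $s_k=-B_k^{-1}r_k$. Here $B_0=I$, and $B_k$ is updated by BFGS with $y_k=r_{k+1}-r_k$.

Let $e=x-x^*$, and let $\Omega$ be the region where
$$4+\tfrac23e^{(1)}-ce^{(2)}\ge0,\qquad\big|\tfrac23e^{(2)}-ce^{(1)}\big|\le\lambda.$$
On $\Omega$, we have
$$r(x)=Je,\qquad J=\begin{pmatrix}1/3&c\\0&1\end{pmatrix}.$$

*The first two steps.* Direct computation gives $r_0=(-1,0)$ and $x_1=(2-ct,\ t/3)$. Since $c>t/3$, we have $x_1\in\Omega$, and then
$$r_1=\Big(-\frac23,\frac t3\Big),\qquad B_1=\frac13\begin{pmatrix}1&t\\t&3+t^2\end{pmatrix},\qquad s_1=(2+t^2,\,-t).$$
Thus $x_2-x^*=(O(t^2),-2t/3)$. Since $\lambda\sim17t/9$, the point $x_2$ lies in $\Omega$, and
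$$r_2=-\frac{2t}{3(2+t^2)}\,(t,\ 2+t^2).$$
In particular, $s_1^\top r_2=0$ and $\det B_1=\det J$.

*Induction.* Suppose that $x_{k-1},x_k\in\Omega$, $s_{k-1}^\top r_k=0$ and $\det B_{k-1}=\det J$. Then $s_{k-1}^\top y_{k-1}=s_{k-1}^\top B_{k-1}s_{k-1}$. A BFGS update multiplies the determinant by the ratio of these two numbers, so $\det B_k=\det J$. The secant equation gives $B_ks_{k-1}=Js_{k-1}$.

Let $Q$ be the rotation by a right angle. Every invertible $2\times2$ matrix $M$ satisfies $M^{-1}Q=QM^\top/\det M$. Hence
$$B_k^{-1}Qs_{k-1}=\frac{QJs_{k-1}}{\det J}=J^{-\top}Qs_{k-1}.$$
As $r_k$ is a multiple of $Qs_{k-1}$, we get $s_k=-J^{-\top}r_k$. Therefore
$$J(x_{k+1}-x^*)=(J-J^\top)s_k=Er_k,\qquad E=I-JJ^{-\top}=\begin{pmatrix}3c^2&-c\\3c&0\end{pmatrix}.$$
Since $\|E\|$ and $\|r_2\|$ are $O(t)$, we have $x_{k+1}-x^*=O(t^2)$ uniformly in $k\ge2$. So $x_{k+1}\in\Omega$ and $r_{k+1}=Er_k$. Finally, $s_k^\top r_{k+1}=0$ because $J-J^\top$ is skew-symmetric. This closes the induction.

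*Acceptance.* At $k=0$, we have $x_1=z_0$ and the inner step decreases the sub-problem objective. Thus $F_1\le f(z_0)=F_0-\frac1{2\kappa}\|g_0\|^2$. For $k\ge1$,
$$F_k=f(z_k)+\tfrac14\|r_k\|^2,\qquad f(z_k)=\tfrac16\big(2r_k^{(1)}-3c\,r_k^{(2)}\big)^2 .$$
Condition (4) reads $F_{k+1}\le F_k-\frac18\|r_k\|^2$. It holds for small $t$, because $\|r_{k+1}\|=O(t)\|r_k\|$ uniformly in $k\ge1$.

*Rate.* The eigenvalues of $E$ are nonreal, with modulus $\sqrt3\,c$. This gives the rate of $(x_k)$. Since $E$ has no real eigenvector, $f(z_k)+f(z_{k+1})$ is a positive definite quadratic form in $r_k$, which gives the rate of the values. ∎

This proposition concerns particular trajectories. It makes no claim about typical starting points.

## 6 Discussions and concluding remarks

### 6.1 Discussion of convergence rates

The term of order $q$ in (20) pays for reaching the region where $F$ is nearly quadratic. An accelerated scheme such as Catalyst [2] reaches $R\le(4q)^{-27}\rho$ in $\tilde O(\sqrt q)$ outer iterations. Starting Algorithm 1 from there gives $\Psi=O((m+1)\log(4q))$. We do not claim that Algorithm 1 alone has an accelerated worst-case rate.

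The absolute constants and the powers of $q$ inside the logarithms are large and have not been optimized. We report no numerical experiments.

### 6.2 Other metrics and solvers

The outer analysis uses only Lemma 1. It therefore applies to any closed strongly convex $f$, and to any solver that returns $z$ and $g\in\partial f(z)$ with $\|g+\frac\kappa2(z-u)\|\le\frac12\|g\|$.

The analysis does need a full-memory metric, which costs $O(d\min\{k,d\})$ operations at iteration $k$. Three cases remain open: a fixed limited memory, a comparable global bound for BFGS without restarts, and solutions at which $p$ is not differentiable.

### 6.3 Concluding remarks

Increasing inner accuracy is not needed for superlinear convergence of a variable metric proximal point algorithm. Recentering turns the error of the inner solver into a displacement of the iterate, and halving the parameter of the sub-problem gives this displacement a favorable sign. The secant pairs are then exact, and a budget of the order already used by QNing yields an explicit superlinear rate.

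## A Proof of Proposition 4

We use the normalization and notation from the proof of Lemma 2, so that $G=I$ and $\sigma=1$. Put $B=H^{-1}$ and $V=I-ys^\top$. The BFGS update is
$$H_+=V^\top HV+ss^\top,\qquad H_+^{-1}=B+yy^\top-\frac{Bss^\top B}b .$$
For any vector $v$, we have $\|Vv\|_H\le(1+\sqrt{bh})\|v\|_H$ and $(s^\top v)^2\le b\|v\|_H^2$. Hence $0\prec H_+\preceq8\chi H$, and Lemmas 3–5 remain valid. Only the potential inequality must be replaced.

**The metric stays bounded.** We prove by induction over the steps that $\frac1{2q}I\preceq H\preceq2I$. Initially, $\frac1qI\preceq H\preceq I$.

Under the induction hypothesis, (8) gives $b\le2q^2$ and $h\le2q$. So Lemma 4 applies, and $\theta\le\delta_j\le1/100$ in iteration $j$. Let $W=V^\top V+ss^\top$. Then
$$W-I=-s(y-s)^\top-(y-s)s^\top+\big(y^\top(y-s)\big)ss^\top,$$
so $\|W-I\|\le4\theta$.

If $aI\preceq H\preceq a'I$ with $0<a\le1\le a'$, then $aW\preceq H_+\preceq a'W$. The values of $\theta$ over all steps so far sum to at most $1/50$. The products of the factors $1\pm4\theta$ therefore stay in $[1/2,2]$, which closes the induction.

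**The potential decreases.** Applying (12) to $B$ and to $I+B$ gives $\det H_+=b\det H$ and
$$\frac{\det(I+H_+)}{\det(I+H)}=\alpha(1+\bar\alpha)+\beta^2\le\alpha(1+\|y\|^2)\le(1+\theta)^3\|2Ns\| .$$
Consequently,
$$e^{\Phi(H_+)-\Phi(H)}\le(1+\theta)^6\,\frac{\|2Ns\|^2}b .$$

Let $\zeta=\|s-Bs\|_H$. Since $B-4N^2=N^2(B+H-2I)$ and $N\succeq\frac13I$, we have $b-\|2Ns\|^2\ge\zeta^2/9$. Together with $\|2Ns\|^2\le4.1$, this yields
$$\Phi(H_+)\le\Phi(H)-\log(1+\zeta^2/37)+6\theta .$$
On the other hand, $b+h-2=\|y-Bs\|_H^2\le2\zeta^2+4\theta^2$ and $\chi\le\big(1+\frac{b+h-2}4\big)^2$. Thus
$$\log\chi\le2\log(1+\zeta^2/2)+2\theta^2\le37\log(1+\zeta^2/37)+2\theta^2 .$$
We conclude that every step of iteration $j$ satisfies
$$\Phi(H_+)\le\Phi(H)-\tfrac1{37}\log\chi+7\delta_j .$$
Summation gives (19) with other absolute constants. The rest of the proof of Proposition 3 then applies, with a larger value of $C$. ∎
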